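\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\mech}{\mathcal{M}}
\newcommand{\SP}{\mathcal{SP}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\poa}{\mathrm{PoA}}
\newcommand{\pos}{\mathrm{PoS}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\Rp}{\mathbb{R}_{\ge 0}}
\newcommand{\eps}{\varepsilon}

\title{The Pareto Frontier of Scheduling Mechanisms\\ with Limited Dependence between Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Filos-Ratsikas, Giannakopoulos and Lazos showed that, for scheduling on $n$ unrelated machines, a Price of Stability (PoS) of $1+\eps$ forces a Price of Anarchy (PoA) of $\Omega(n/\eps)$ in general, and of $\Omega(n^2/\eps)$ for task-independent mechanisms. We determine how much dependence between tasks is needed to pass from the second bound to the first, for deterministic mechanisms and pure Nash equilibria. We measure dependence by the \emph{rank} of a mechanism: the number of product sets, with one factor per task, needed to express its set of equilibrium outcomes. Task-independent mechanisms have rank one.

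We prove that the best PoA compatible with rank $K$ and PoS $1+\eps$ is
\[
\Theta\Big(n+\frac{n^2}{\eps\min\{n,\,1+\ln K\}}\Big),
\]
and that it is $(1+o(1))\,n^2/(\eps\ln K)$ when $K\to\infty$ and $(1+\eps)\ln K=o(n)$. For rank one and $\eps<n-1$ it is exactly $1+(n-1)^2/\eps$. This settles the problem, left open by those authors, of the frontier of task-independent mechanisms that need not be anonymous. For $n\ge3$ we also attain that frontier with equilibria in undominated strategies.
\end{abstract}

\section{Introduction}

In the scheduling problem of Nisan and Ronen~\cite{NR}, tasks must be assigned to $n$ self-interested machines whose processing times are private, and the goal is a small makespan. Deterministic truthful mechanisms cannot approximate the optimum within a factor better than $n$~\cite{CKK}. A mechanism that need not be truthful is judged by its equilibria. The worst of them gives its \emph{Price of Anarchy}~\cite{KP}, and the best gives its \emph{Price of Stability}~\cite{ADK}.

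Filos-Ratsikas, Giannakopoulos and Lazos~\cite{FGL} asked which pairs of these two values can be achieved together. They proved
\begin{align}
\poa\ge n\quad\text{and}\quad \poa\cdot(\pos-1)&\ge n-1 &&\text{for all mechanisms,}\label{eq:all}\\
(\poa-1)(\pos-1)&\ge (n-1)^2 &&\text{for anonymous task-independent ones,}\label{eq:anon}
\end{align}
whenever the PoA is finite~\cite[Theorems 1, 2 and 6]{FGL}. Their mechanisms $\SP_\alpha$ match~\eqref{eq:anon}. Without anonymity they obtained~\eqref{eq:anon} with $(n-1)^2/2$ on the right, and left the tight bound open~\cite[Theorem 9 and Section 5.2]{FGL}.

The two boundaries are a factor of about $n$ apart. To get far into the region between them, a mechanism must let what happens to one task constrain what happens to the others. This suggests a quantitative question.
\begin{quote}
\emph{How far does the frontier move for a given amount of dependence between the tasks?}
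\end{quote}

\subsection{Our Contributions}

The equilibrium outcomes of a task-independent mechanism form a product set, since any equilibrium for one task can be combined with any equilibrium for another. We say that an arbitrary mechanism has \emph{rank} at most $K$ if its equilibrium outcomes form a union of $K$ product sets. Equivalently, the tasks decouple once they share a signal of $\log_2K$ bits. For example, three or more machines may vote on which of $K$ task-independent mechanisms to run. The definition places no restriction on the form of the allocation or payment rule.

\paragraph{The frontier at every rank:}
Let $P_n(K,\eps)$ be the infimum of the PoA over mechanisms for $n$ machines with rank at most $K$ and PoS at most $1+\eps$. As in~\cite{FGL}, mechanisms are deterministic, and equilibria are pure and must exist on every instance.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $K\ge1$ and $\eps>0$.
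\begin{enumerate}
\item[(a)] If $\eps<n-1$, then $P_n(1,\eps)=1+(n-1)^2/\eps$.
\item[(b)] With absolute implied constants,
\[
P_n(K,\eps)=\Theta\Big(n+\frac{n^2}{\eps\min\{n,\,1+\ln K\}}\Big).
\]
\item[(c)] If $K\to\infty$ and $(1+\eps)\ln K=o(n)$, then
\[
P_n(K,\eps)=(1+o(1))\,\frac{n^2}{\eps\ln K}.
\]
\end{enumerate}
\end{theorem}

Thus, at a fixed PoS, $b\le n$ shared bits improve the PoA by a factor of order $b$ and no more. Crossing the region between the two boundaries takes $\Theta(n)$ bits, however many tasks there are.

The sharp constant comes from the exponential distribution, on both sides. The lower bound draws work onto about $\ln K$ random machines, whose speeds are proportional to the expected order statistics of exponential variables. The matching mechanism lets the machines vote on a list of weight vectors built from exponential samples.

\paragraph{Anonymity and undominated strategies:}
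Part~(a) closes the factor-two gap of~\cite{FGL}: the mechanisms $\SP_\alpha$ are optimal among \emph{all} task-independent mechanisms. That paper also asks whether the guarantees of $\SP_\alpha$ can be matched in undominated equilibria, and considers it unlikely~\cite[Section 5.3]{FGL}. We show that they can when $n\ge3$ (Theorem~\ref{thm:undom}).

\subsection{Related Work}

\subsubsection{Trade-offs between Anarchy and Stability}
The closest work is~\cite{FGL}. Our mechanisms are weighted versions of its $\SP_\alpha$, and the use of a threshold for each ordered pair of machines comes from its Appendix~B. Trade-offs between PoA and PoS have also been studied for taxes in congestion games~\cite{CPM}. We know of no earlier bound in terms of rank. Covers by product sets are the standard description of nondeterministic communication complexity~\cite{KN}.

\subsubsection{Scheduling with Predictions}
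A parallel trade-off arises for truthful mechanisms that receive a prediction~\cite{XL}. Their \emph{consistency} is the approximation ratio under a correct prediction, and their \emph{robustness} is the ratio under any prediction. Given a predicted cost matrix, Balkanski, Gkatzelis and Tan~\cite{BGT} obtain consistency $6$ and robustness $2n$. Chan, Lin and Wang~\cite{CLW} show that the best robustness of a job-wise weighted mechanism with consistency $C>1$ is $\max\{n,(n-1)C/(C-1)\}$. Their lower bound replicates tasks, as does our Lemma~\ref{lem:thresholds}.

Given only a recommended allocation, Christodoulou, Sgouritsa and Vlachos~\cite{CSV} obtain consistency $\beta+1$ and robustness $n^2/\beta$, which is of optimal order among weighted VCG mechanisms. Cole, Gupta and Jangir~\cite{CGJ} obtain constant consistency and linear robustness from $O(m+n)$ predicted values, where $m$ is the number of tasks.

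So both ends of Theorem~\ref{thm:main}(b) have counterparts in that model, and our weighted constructions are in the same spirit. What is new is the dependence on $K$ between the ends, with a lower bound that assumes neither truthfulness nor a weighted form. Bounds in terms of the length of untrusted advice have been studied for online algorithms~\cite{ADJ}.

\section{Model and Notation}

There is a set $N=[n]$ of machines, $n\ge2$, and a set $[m]$ of tasks. An \emph{instance} is a matrix $\bt\in\Rp^{n\times m}$, where $t_{i,j}$ is the cost of task $j$ on machine $i$. Its $j$-th column is $\bt^j$. The \emph{makespan} of an allocation $\sigma:[m]\to N$ is $\max_i\sum_{j:\sigma(j)=i}t_{i,j}$, and $\opt(\bt)$ is the least makespan.

A \emph{mechanism} $\mech$ is defined for every $m$. It receives a report in $\Rp^m$ from each machine, and deterministically returns an allocation and nonnegative payments. The utility of a machine is its payment minus the true cost of its tasks. ``Equilibrium'' means pure Nash equilibrium, and one must exist for every instance. The quantities $\poa(\mech)$ and $\pos(\mech)$ are the suprema, over $m$ and $\bt$, of the worst and the best equilibrium makespan divided by $\opt(\bt)$, with $0/0=1$.

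\subsection{The Rank of a Mechanism}

An \emph{outcome} is a pair $(\bt,\sigma)$. We identify it with the sequence $\big((\bt^j,\sigma(j))\big)_{j\in[m]}$ in $\Omega^m$, where $\Omega=\Rp^n\times N$. Let $E_m(\mech)$ be the set of outcomes in which $\sigma$ is the allocation at some equilibrium under $\bt$. A \emph{box} is a set $B=B_1\times\dots\times B_m$ with each $B_j\subseteq\Omega$.

\begin{definition}[Rank]
The \emph{rank} of $\mech$ is the least $K$ such that, for every $m$, the set $E_m(\mech)$ is a union of at most $K$ boxes. It is infinite if there is no such $K$.
\end{definition}

A mechanism is \emph{task-independent} if it runs a separate single-task mechanism on each column of reports and adds up the payments. Utilities are then additive over tasks, so a profile is an equilibrium exactly when each of its columns is one. Hence task-independent mechanisms have rank one, whether or not they are anonymous or treat all tasks alike.

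Rank is a property of the equilibrium outcomes. It does not measure the communication used to compute an allocation from the reports.

\section{The Inefficiency of Mechanisms of Bounded Rank}\label{sec:lower}

We first describe a single box in which no outcome is very inefficient. Apart from a few exceptional tasks, machine $k$ cannot receive a task of unit cost if machine $i$ is more than $a_{k,i}$ times faster on it. The thresholds $a_{k,i}$ of each machine $k$ share a common budget.

\begin{lemma}[Thresholds]\label{lem:thresholds}
Let $P\ge1$ and $\delta>0$. Put $T=\lceil(P+n)/\delta\rceil$ and $L=\lfloor P(T+1)\rfloor+1$, and let $m\ge L$. Let $B$ be a box in which every outcome $(\bt,\sigma)$ has makespan at most $P\cdot\opt(\bt)$. Suppose that $B$ contains an outcome $(\bt^\circ,\sigma^\circ)$ with $\opt(\bt^\circ)\le1$. Then there are a set $X\subseteq[m]$ with $|X|\le n^2L$ and reals $a_{k,i}\ge0$, for $k\ne i$, such that:
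\begin{enumerate}
\item[(i)] $\sum_{i\ne k}a_{k,i}\le P-1+\delta$ for every $k$;
\item[(ii)] if $j\notin X$, $(\tau,k)\in B_j$ and $\tau_k=1$, then $a_{k,i}\,\tau_i\ge1$ for all $i\ne k$.
\end{enumerate}
\end{lemma}

\begin{proof}
With the conventions $1/0=\infty$ and $\sup\emptyset=0$, define
\[
c_{k,i,j}=\sup\{1/\tau_i:\ (\tau,k)\in B_j,\ \tau_k=1\}.
\]
Let $a_{k,i}$ be the $L$-th largest of $c_{k,i,1},\dots,c_{k,i,m}$. Let $X$ consist of the tasks $j$ with $c_{k,i,j}>a_{k,i}$ for some $k\ne i$. Then $|X|\le n^2L$, and (ii) holds provided that the $a_{k,i}$ are finite. So it suffices to prove~(i).

Suppose that (i) fails for $k$, possibly with an infinite sum. Then
\[
\sum_{i\ne k}(Ta_{k,i}-1)>T(P-1+\delta)-(n-1)\ge P(T+1)+1-T\ge L-T>0.
\]
Hence there are integers $\ell_i\ge0$, for $i\ne k$, that sum to $L-T$ and satisfy $\ell_i<Ta_{k,i}$ whenever $\ell_i>0$. For each $i$ with $\ell_i>0$, there is a list of at least $L$ tasks $j$ that admit a pair $(\tau,k)\in B_j$ with $\tau_k=1$ and $\tau_i<T/\ell_i$.

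Choose a set $J_i$ of $\ell_i$ tasks from the list of each such $i$, and a set $J_k$ of $T$ tasks from any one of these lists. Only $L$ tasks are needed in total, so the sets can be chosen disjoint. In $(\bt^\circ,\sigma^\circ)$, replace the coordinate of each chosen task by the corresponding pair $(\tau,k)$.

The new outcome lies in $B$, and machine $k$ has load at least $L>P(T+1)$. On the other hand, we can give each set $J_i$, including $J_k$, to machine $i$, and place the other tasks as in an optimal allocation for $\bt^\circ$. This has makespan at most $T+1$, a contradiction.
\end{proof}

The instances below all have $0<\opt\le1$. When $\poa\le P$, we call a cost of $P+1$ \emph{prohibitive}: no equilibrium on such an instance assigns a task at that cost.

\subsection{PoA/PoS Trade-off at Rank One}

\begin{theorem}\label{thm:one}
Every mechanism of rank one with finite PoA satisfies
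\[
(\poa-1)(\pos-1)\ge(n-1)^2.
\]
In particular, this holds for task-independent mechanisms that are not anonymous.
\end{theorem}

\begin{proof}
Let $P=\poa(\mech)$ and $\delta>0$. Apply Lemma~\ref{lem:thresholds} to the box $E_m(\mech)$ with $m=n^2L+n$. This box contains an outcome for every instance. Averaging~(i) over $k$ gives a machine $i$ with $\sum_{k\ne i}a_{k,i}\le P-1+\delta$.

Choose distinct tasks $j_1,\dots,j_n$ outside $X$. Task $j_k$ costs $1$ on machine $k$ and, if $k\ne i$, it costs $1/(a_{k,i}+\delta)$ on machine $i$. Its other costs are prohibitive. All remaining tasks cost $0$ everywhere. Then $\opt\le1$.

By~(ii), no equilibrium gives $j_k$ to machine $k$ when $k\ne i$. So every equilibrium gives all of $j_1,\dots,j_n$ to machine $i$. By the Cauchy--Schwarz inequality,
\[
\pos(\mech)\ge1+\sum_{k\ne i}\frac1{a_{k,i}+\delta}\ge1+\frac{(n-1)^2}{P-1+n\delta}.
\]
Now let $\delta\to0$.
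\end{proof}

\subsection{PoA/PoS Trade-off at Higher Rank}

The last proof draws all the work onto one machine, which we call a \emph{hub}. With several boxes this can fail, because the best equilibrium may come from a box that has large thresholds towards that hub. We therefore use $h$ random hubs at once. A box keeps a task away from the hubs only if its thresholds are large towards every one of them. The next lemma gives hub speeds for which this has probability at most about $e^{-h}$, however the box divides its budget.

\begin{lemma}[Harmonic speeds]\label{lem:speeds}
For $r=1,\dots,h$, let $z_r=\frac1h+\frac1{h-1}+\dots+\frac1{h-r+1}$. Then $\sum_rz_r=h$, and every random variable $Y\ge0$ with $\mathbb E[Y]\le1$ satisfies
\[
\prod_{r=1}^h\Pr[Y\ge z_r]\le\frac{h!}{h^h}.
\]
\end{lemma}

\begin{proof}
For each $u\in[h]$, the term $1/u$ occurs in exactly $u$ of the $z_r$, so their sum is $h$. Put $z_0=0$ and $q_r=\Pr[Y\ge z_r]$. By the AM--GM inequality,
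\[
1\ge\int_0^{z_h}\Pr[Y\ge x]\,dx\ge\sum_{r=1}^h(z_r-z_{r-1})\,q_r
=\sum_{r=1}^h\frac{q_r}{h-r+1}\ge h\Big(\frac{q_1\cdots q_h}{h!}\Big)^{1/h}.\qedhere
\]
\end{proof}

Our main lower bound needs the decomposition into boxes for only one number of tasks, which can be polynomial in $n$ and the PoA.

\begin{theorem}\label{thm:lower}
Let $\poa(\mech)\le P$, where $n\le P<\infty$. Suppose that $E_m(\mech)$ is a union of at most $K$ boxes for some $m\ge4n^3P^2$. Then, for every integer $h\ge2$ with $K\le h^{h-1}/h!$,
\[
P\cdot(\pos(\mech)-1)\ \ge\ \frac{n-1}{h}\Big(n-\frac nh-2h\Big).
\]
\end{theorem}

\begin{proof}
Put $D=n-n/h-2h$. We may assume $D>0$. Discard the boxes that contain no outcome with $\opt\le1$. To each remaining box $B^\theta$ apply Lemma~\ref{lem:thresholds} with $\delta=1$. Here $L\le P(2P+2)+1\le4P^2$. With $\alpha=P/(n-1)$, we obtain sets $X^\theta$ and thresholds $a^\theta_{k,i}$ such that
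\[
|X^\theta|\le4n^2P^2\le\frac mn
\qquad\text{and}\qquad
\frac1{n-1}\sum_{i\ne k}a^\theta_{k,i}\le\alpha\quad\text{for all }k.
\]

\emph{Choosing the tasks.}
Choose distinct tasks $j_1,\dots,j_n$ uniformly at random. The probability that at least $h$ of them lie in a given $X^\theta$ is at most $\binom nh n^{-h}\le1/h!$. Since $h^h\le(h!)^2$, we have $K\le h!/h<h!$. By the union bound, we can fix the tasks so that fewer than $h$ of them lie in each $X^\theta$.

\emph{Choosing the hubs.}
Choose hubs $i_1,\dots,i_h$ independently and uniformly from $N$. Call machine $k$ \emph{displaced} if it is not a hub and, for every $\theta$, there is an $r$ with $a^\theta_{k,i_r}<\alpha z_r$.

Condition on $k$ not being a hub. The hubs are then independent and uniform on $N\setminus\{k\}$. For a fixed $\theta$, the variables $a^\theta_{k,i_r}/\alpha$ are thus independent and identically distributed, with mean at most $1$. By Lemma~\ref{lem:speeds} and a union bound over $\theta$, machine $k$ fails to be displaced with conditional probability at most $K\,h!/h^h\le1/h$. So we can fix the hubs so that at least $n-h-n/h$ machines are displaced.

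\emph{The instance.}
Give each hub $i$ the speed $v_i=\alpha\sum_{r:\,i_r=i}z_r$. The speeds of the distinct hubs sum to $\alpha h$. For every $k\in N$, task $j_k$ costs $1$ on machine $k$. If $k$ is displaced, then $j_k$ also costs $1/v_i$ on each hub $i$. All other costs of $j_1,\dots,j_n$ are prohibitive, and the remaining tasks cost $0$ everywhere. Then $\opt\le1$.

Consider any equilibrium. Its outcome lies in some box $B^\theta$, which was not discarded. Each hub $i$ receives its own task $j_i$. If $k$ is displaced, then $a^\theta_{k,i}/v_i<1$ for some hub $i$. If moreover $j_k\notin X^\theta$, then Lemma~\ref{lem:thresholds}(ii) forbids giving $j_k$ to machine $k$, so $j_k$ goes to a hub. There are at least $D$ such tasks. Some hub $i$ therefore receives at least $Dv_i/(\alpha h)$ of them, and its load is at least
\[
1+\frac{D}{\alpha h}=1+\frac{(n-1)D}{hP}.\qedhere
\]
\end{proof}

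\section{Mechanisms that Match the Lower Bounds}\label{sec:upper}

\subsection{Weighted Reserve Prices}

We replace the single parameter of $\SP_\alpha$ by one weight for each machine.

\begin{definition}[Mechanism $\SP_\ba$]
Let $\ba\in(1,\infty)^n$. For each task separately, given bids $s_1,\dots,s_n$, the winner is a machine $k$ that minimizes $a_ks_k$, with ties broken by index. It is paid
\[
\min\Big\{a_ks_k,\ \min_{i\ne k}\frac{a_is_i}{a_k}\Big\}.
\]
The other machines are paid nothing for this task.
\end{definition}

When all weights equal $\alpha$, this is $\SP_\alpha$. Call machine $k$ \emph{eligible} for task $j$ if $t_{k,j}\le a_it_{i,j}$ for all $i$. The next lemma extends~\cite[Lemmas 2 and 3]{FGL}.

\begin{lemma}\label{lem:eq}
Consider $\SP_\ba$ on one task with costs $t_1,\dots,t_n$.
\begin{enumerate}
\item[(i)] The winner of every equilibrium is eligible.
\item[(ii)] If all costs are positive, every eligible machine wins in some equilibrium. Otherwise, a machine of cost $0$ wins in some equilibrium.
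\end{enumerate}
\end{lemma}

\begin{proof}
(i) The winner $k$ could lose by bidding high, so its payment is at least $t_k$. Hence $t_k\le a_ks_k$. Suppose $a_it_i<a_ks_k$ for some $i\ne k$. A bid strictly between $t_i$ and $a_ks_k/a_i$ would win the task for $i$ at a payment above $t_i$. This is impossible in equilibrium, so $t_k\le a_ks_k\le a_it_i$.

(ii) Let $k$ be eligible, and suppose that $b=\min_{i\ne k}a_it_i$ is positive. Set $s_k=b/a_k$, and $s_i=a_kb/a_i$ for $i\ne k$. Since $a_k>1$, machine $k$ wins. It is paid $b\ge t_k$, and no other bid would pay it more. A machine $i\ne k$ that deviates and wins is paid at most $b/a_i\le t_i$. So this is an equilibrium.

This covers the cases in which at most one cost is zero. If two or more are zero, let those machines bid $0$ and the others bid $1$. All utilities are $0$, and no unilateral deviation earns a positive payment.
\end{proof}

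Suppose that every task goes to an eligible machine. Among the tasks of any one machine, those that an optimal allocation puts on $i$ contribute at most $a_i\cdot\opt$ to its load. Hence the makespan is at most $\sum_ia_i\cdot\opt$, and in particular
\begin{equation}\label{eq:poa}
\poa(\SP_\ba)\le\sum_{i}a_i.
\end{equation}

Next we find weights of small sum that admit a good equilibrium on a given instance. Let $\Delta=\{\mu\in\Rp^n:\sum_i\mu_i\le1\}$. The potential in the proof is a discrete analogue of Shmyrev's convex program for Fisher markets~\cite{Sh}.

\begin{lemma}\label{lem:weights}
For every instance $\bt$ and every $\eps>0$, there is a $\mu\in\Delta$ with the following property. If $a_i\ge1+(2+n\mu_i)/\eps$ for all $i$, then $\SP_\ba$ has an equilibrium under $\bt$ with makespan at most $(1+\eps)\opt(\bt)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:eq}(ii), tasks with a zero entry can be placed at no cost, so we remove them. If any tasks remain, it suffices to allocate them to eligible machines with the stated makespan. Eligibility is invariant under scaling, so assume $\opt(\bt)=1$. Let $\sigma^*$ be an optimal allocation and put $w_j=t_{\sigma^*(j),j}$. Then $0<w_j\le1$ and $\sum_jw_j\le n$.

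For an allocation $\varphi$, write $d_i=\sum_{j:\varphi(j)=i}w_j$. Choose $\varphi$ to minimize
\[
\sum_jw_j\ln t_{\varphi(j),j}+\sum_i\int_0^{d_i}\ln(1+\eps+x)\,dx,
\]
and set $\mu_i=d_i/n$. Consider moving task $j$ from $k=\varphi(j)$ to $i\ne k$. Since $w_j\le1$, the $i$-th integral grows by at most $w_j\ln(2+\eps+d_i)$, and the $k$-th shrinks by at least $w_j\ln(\eps+d_k)$. Minimality gives $(\eps+d_k)\,t_{k,j}\le(2+\eps+d_i)\,t_{i,j}$, which also holds for $i=k$. Dividing by $\eps$,
\begin{equation}\label{eq:fallback}
(1+d_k/\eps)\,t_{k,j}\le a_it_{i,j}\qquad\text{for $k=\varphi(j)$ and all $i$.}
\end{equation}
In particular, $\varphi(j)$ is eligible for $j$.

Give task $j$ to $\sigma^*(j)$ if that machine is eligible, and to $k=\varphi(j)$ otherwise. In the second case $w_j>a_it_{i,j}$ for some $i$, so~\eqref{eq:fallback} gives $t_{k,j}<w_j/(1+d_k/\eps)$. The load of each machine $k$ is therefore at most $1+d_k/(1+d_k/\eps)\le1+\eps$.
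\end{proof}

\subsection{Voting on the Weights}

The mechanism does not know $\mu$, but any coordinatewise upper bound on $\mu$ will do. Call a finite set $\cY\subset\Rp^n$ a \emph{cover of cost $c$} if every $y\in\cY$ has $\sum_iy_i\le c$, and every $\mu\in\Delta$ satisfies $\mu\le y$ for some $y\in\cY$. For example, the all-ones vector alone is a cover of cost $n$.

\begin{definition}[Mechanism $\mathcal V_{\cY,\eps}$]
Each machine submits its bids together with a vote for an element of $\cY$. Let $y$ receive the most votes, with ties broken in a fixed order. The mechanism runs $\SP_\ba$ on the bids, where $a_i=1+(2+ny_i)/\eps$.
\end{definition}

The vote fits within the report space $\Rp^m$. Number the elements of $\cY$ from $0$ to $K-1$. Read a report $x$ for the first task as the vote $\lfloor x\rfloor\bmod K$ and the bid $\lfloor x/K\rfloor+x-\lfloor x\rfloor$. This is a bijection, so it only renames the strategies. Sustaining a choice by a consensus that no single agent can overturn is a device from Nash implementation~\cite{Ma}.

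\begin{theorem}\label{thm:upper}
Let $\cY$ be a cover of cost $c$, and suppose that $n\ge3$ or $|\cY|=1$. Then $\mathcal V_{\cY,\eps}$ has an equilibrium on every instance, has rank at most $|\cY|$, and satisfies
\[
\pos\le1+\eps\qquad\text{and}\qquad\poa\le n+\frac{n(c+2)}{\eps}.
\]
\end{theorem}

\begin{proof}
A machine can change its bids and keep its vote. So in any equilibrium, the bids form an equilibrium of the elected $\SP_\ba$. Conversely, take any $y\in\cY$ and any equilibrium of the corresponding $\SP_\ba$, and let every machine vote for $y$. No single machine can change the result of the vote, so this is an equilibrium of $\mathcal V_{\cY,\eps}$.

Thus $E_m(\mathcal V_{\cY,\eps})$ is the union of the $|\cY|$ boxes $E_m(\SP_\ba)$. The PoA bound follows from~\eqref{eq:poa}. Existence and the PoS bound follow from Lemma~\ref{lem:weights} and the definition of a cover.
\end{proof}

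It remains to find small covers of low cost. The following lemma is proved in Appendix~\ref{app:cover}.

\begin{lemma}\label{lem:cover}
For all positive integers $g$ and $\lambda$, there are
\begin{enumerate}
\item[(i)] an explicit cover of size at most $4^g$ and cost $2n/g+1$;
\item[(ii)] a cover of size at most $\lceil4\lambda^3e^\lambda\rceil$ and cost $n/\lambda+3n/\lambda^2+1$.
\end{enumerate}
\end{lemma}

\subsection{The Pareto Frontier}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The lower bound is Theorem~\ref{thm:one}. For $\alpha>1$, the mechanism $\SP_\alpha$ has $\poa\le1+(n-1)\alpha$ and $\pos\le1+(n-1)/\alpha$~\cite[Theorems 7 and 8]{FGL}. Take $\alpha=(n-1)/\eps$.

\smallskip
For the other parts, Stirling's bound $h!\le e\sqrt h\,(h/e)^h$ shows that an integer $h\ge2$ may be used in Theorem~\ref{thm:lower} whenever
\begin{equation}\label{eq:h}
\ln K\le h-1-\tfrac32\ln h.
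\end{equation}
By~\eqref{eq:all}, we may take $P=\poa$ in that theorem whenever the PoA is finite.

\smallskip
(b) The integer $h=\max\{10,\lceil2\ln K\rceil\}$ satisfies~\eqref{eq:h} and $1+\ln K\le h\le10(1+\ln K)$. If $n\ge5h$, then $\min\{n,1+\ln K\}=1+\ln K$, and Theorem~\ref{thm:lower} gives $\poa\ge n(n-1)/(2h\eps)$. If $n<5h$, then $\min\{n,1+\ln K\}\ge n/50$, and~\eqref{eq:all} gives $\poa\ge(n-1)/\eps$. Together with $\poa\ge n$, this proves the lower bound.

For the upper bound we apply Theorem~\ref{thm:upper}. If $n=2$ or $K<4$, use the all-ones cover. Otherwise use Lemma~\ref{lem:cover}(i) with $g=\lfloor\log_4K\rfloor\ge(1+\ln K)/4$, which gives
\[
\poa\le n+\frac{3n}{\eps}+\frac{8n^2}{\eps(1+\ln K)}.
\]

(c) For large $K$, the integer $h=\lceil\ln K+2\ln\ln K\rceil$ satisfies~\eqref{eq:h}. Since $h\to\infty$ and $h=o(n)$, Theorem~\ref{thm:lower} gives $\poa\ge(1-o(1))\,n^2/(\eps\ln K)$.

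For large $K$, the integer $\lambda=\lfloor\ln K-4\ln\ln K\rfloor$ satisfies $\lceil4\lambda^3e^\lambda\rceil\le K$. Lemma~\ref{lem:cover}(ii) and Theorem~\ref{thm:upper} give
\[
\poa\le n+\frac{3n}{\eps}+\Big(1+\frac3\lambda\Big)\frac{n^2}{\eps\lambda}.
\]
The first two terms sum to at most $3n(1+\eps)/\eps$, which is $o\big(n^2/(\eps\ln K)\big)$ by assumption.
\end{proof}

\section{Discussion and Future Directions}

\subsection{General Mechanisms}

With $g=n$, Lemma~\ref{lem:cover}(i) gives, for $n\ge3$, an explicit mechanism of rank at most $4^n$ with $\pos\le1+\eps$ and $\poa\le n+5n/\eps$. For $\eps=1$ and $n\ge8$ it beats~\eqref{eq:anon}, so it lies in the region left undecided in~\cite[Section 5.1]{FGL}. By Theorem~\ref{thm:main}(b), any mechanism with constant PoS and linear PoA must have rank $2^{\Omega(n)}$. At a fixed PoS, rank polynomial in $n$ improves on $\SP_\alpha$ by a factor of only $O(\log n)$.

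Our bounds do not determine the leading constant for a fixed $K\ge2$, or when $\ln K$ is proportional to $n$. The first open case is the following.
\begin{quote}
\emph{What is the exact Pareto frontier of mechanisms of rank two?}
\end{quote}

\subsection{Shared Advice}

Our results transfer to the setting with predictions. Consider rules that assign task $j$ as a function of $\bt^j$, of unlimited advice specific to $j$, and of advice $\theta\in[K]$ shared by all tasks. Define consistency and robustness as the worst-case ratios under the best and the worst advice.

\begin{corollary}
If $K\to\infty$ and $(1+\eps)\ln K=o(n)$, then the best robustness of such a rule with consistency at most $1+\eps$ is $(1+o(1))\,n^2/(\eps\ln K)$, whether or not truthfulness is required.
\end{corollary}

\begin{proof}
The outcomes for each $\theta$ form a box, and every instance has an outcome. The proof of Theorem~\ref{thm:lower} uses no other property of equilibria. Apply it with $P$ equal to the larger of $n$ and the robustness, and note that $n=o(n^2/(\eps\ln K))$.

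For the upper bound, let $\theta$ name one of the weight vectors $\ba$ used for Theorem~\ref{thm:main}(c), and let the advice for each task name a machine $k$. Score the bid of $k$ as $s_k$ and every other bid as $a_is_i$. The lowest score wins, with ties favouring $k$, and the winner is paid its threshold bid. This is truthful. The winner is always eligible, and $k$ wins whenever it is eligible. Now apply Lemma~\ref{lem:weights} and the argument for~\eqref{eq:poa}.
\end{proof}

\subsection{Undominated Equilibria}

The good equilibria of $\SP_\alpha$ can require a machine to bid below its cost, which is weakly dominated. Payments made only outside equilibrium can remove the domination. General mechanisms are known to be very powerful under undominated equilibria~\cite{PS}. Here we keep task-independence, and the PoA bound still covers all equilibria. The proof is in Appendix~\ref{app:undom}.

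\begin{theorem}\label{thm:undom}
For $n\ge3$ and $\alpha>1$, there is a task-independent mechanism with $\poa\le1+(n-1)\alpha$ that has, on every instance, an equilibrium of makespan at most $\big(1+\frac{n-1}{\alpha}\big)\opt$ in which no machine's strategy is weakly dominated.
\end{theorem}

We make no claim about stronger refinements, such as trembling-hand perfection.

\appendix

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

Partition the machines into $g$ groups, some possibly empty, each of size at most $n/g+1$. Let $\gamma(i)$ be the group of machine $i$. Let $Q$ be the set of vectors in $\Rp^g$ whose coordinates are multiples of $1/g$ and sum to at most $1$. Then $|Q|=\binom{2g}{g}\le4^g$, and
\begin{equation}\label{eq:q}
\sum_{i\in N}q_{\gamma(i)}\le n/g+1\qquad\text{for every }q\in Q.
\end{equation}
Given $\mu\in\Delta$, round its total on each group down to a multiple of $1/g$. This gives a $q\in Q$ with $\mu_i\le q_{\gamma(i)}+1/g$ for all $i$. So the vectors $(q_{\gamma(i)}+1/g)_{i\in N}$, for $q\in Q$, form a cover of cost $2n/g+1$. This proves~(i).

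For~(ii), take $g=\lambda^2$. We use random coding, as in rate--distortion theory~\cite{CT}. Let $Z\in\Rp^g$ have independent exponential coordinates of mean $1/\lambda$. Say that $Z$ \emph{serves} $q\in Q$ if
\[
Z\ge q\qquad\text{and}\qquad\sum_{i\in N}(Z-q)_{\gamma(i)}\le\Big(1+\frac1\lambda\Big)\frac n\lambda.
\]
The first event has probability $\exp(-\lambda\sum_\gamma q_\gamma)\ge e^{-\lambda}$. Conditioned on it, $Z-q$ has the original distribution of $Z$, so the sum in the second event has mean $n/\lambda$. By Markov's inequality, the second event then has probability at least $1/(\lambda+1)\ge1/(2\lambda)$.

Draw $\lceil4\lambda^3e^\lambda\rceil$ independent copies of $Z$. The probability that none serves a given $q$ is at most $e^{-2\lambda^2}<4^{-g}$. So for some draw, every $q\in Q$ is served. For each copy $Z$ that serves some $q$, put the vector $(Z_{\gamma(i)}+1/g)_{i\in N}$ into $\cY$. Then $\cY$ is a cover, and by~\eqref{eq:q} its cost is at most
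\[
\Big(\frac ng+1\Big)+\Big(\frac n\lambda+\frac n{\lambda^2}\Big)+\frac ng=\frac n\lambda+\frac{3n}{\lambda^2}+1.
\]
This proves~(ii). \qed

\section{Proof of Theorem~\ref{thm:undom}}\label{app:undom}

Each task goes to its lowest bidder, with ties broken by index. Let $s$ be the winning bid and $s'$ the lowest of the other bids. The winner is paid $\min\{\alpha s,s'\}$ if $s>0$, and $s'/2$ if $s=0$. In addition, if $0<\alpha s<s'$, each loser whose bid is exactly $2\alpha s$ receives a \emph{bonus} of $2\alpha s$. Below, eligibility refers to the weights $a_i=\alpha$.

\emph{All equilibria.}
If $\alpha s<s'$, the winner gains by bidding $s'/\alpha$. So in equilibrium $s'\le\alpha s$, no bonus is paid, and the winner receives at most $\alpha s$. The proof of Lemma~\ref{lem:eq}(i) now shows that the winner is eligible. A machine's load therefore consists of at most $\opt$ from its own optimal tasks, and at most $\alpha\cdot\opt$ from those of each other machine. Hence $\poa\le1+(n-1)\alpha$.

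\emph{A good equilibrium.}
Consider the profiles in the proof of Lemma~\ref{lem:eq}(ii). In the first, the winner bids $b/\alpha$ and all others bid $b$. Since $n\ge3$, after any deviation in which the deviator loses we still have $s'\le\alpha s$. In the second, the lowest bid remains $0$ after any deviation. So no deviator earns a bonus. A winner is never paid more than the lowest other bid, so both profiles remain equilibria. In them, a machine bids $0$ only if its cost is $0$.

Use these profiles as follows. Place each task with a zero entry at no cost. Leave every other task on its machine in a fixed optimal allocation if that machine is eligible, and otherwise move it to a fastest machine. Each move divides the cost of the task by more than $\alpha$. So every load is at most $\opt+(n-1)\opt/\alpha$.

\emph{No domination.}
Let $x$ be a machine's bid on some task in this equilibrium, and let $x'\ne x$. We give bids for its opponents against which $x$ is strictly better than $x'$.

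If $x>0$, let one opponent bid $x/(2\alpha)$ and the rest bid $x$. The bid $x$ loses and earns a bonus of $x$. The bid $x'$ either loses with no bonus, or wins and is paid at most $x/(2\alpha)$.

If $x=0$, then the machine's cost is $0$. Let all opponents bid $x'/2$. The bid $0$ earns $x'/4>0$, while the bid $x'$ loses with no bonus.

The opponents' bids can be chosen separately for each task. So every other strategy is strictly worse than the equilibrium strategy against some profile, and therefore does not weakly dominate it. \qed

\end{document}
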